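\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcounter{suppnote}
\newcommand{\suppnote}[1]{\refstepcounter{suppnote}\section*{Supplementary Note \thesuppnote: #1}}

\title{A Spectral Local Lemma with Polylogarithmic Slack\\ for Satisfiability Modulo Linear Real Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous local search for satisfiability modulo linear real arithmetic draws the real variables from a Gaussian and measures how often each constraint fails. We ask when small failure probabilities force an exact solution. The union bound needs their sum to be below one. The Lov\'asz local lemma gives no more when the linear atoms are so dense that all constraints depend on one another.

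We prove a local lemma in which one eigenvalue replaces the dependency graph, at a cost polylogarithmic in the number $M$ of constraints. Let each constraint read at most $k$ atoms or Boolean variables, and let $D$ be the squared spectral norm of the matrix with one unit normal per occurrence. If every constraint fails with probability at most $(kD\log(16M))^{-C}$, for an absolute constant $C$, then the formula is satisfiable. A randomized algorithm finds a solution with polynomially many real operations and constraint evaluations. If the normals within each constraint are well conditioned, failure probability $1/(D\cdot\mathrm{poly}(k,\log M))$ suffices, and this is optimal up to the factor $\mathrm{poly}(k,\log M)$. Both results follow from a theorem on Lipschitz constraints that read low-dimensional projections of a Gaussian vector and are likely to hold with a margin.
\end{abstract}

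\section*{Introduction}

Satisfiability modulo theories (SMT) over linear real arithmetic (LRA) asks for Boolean and real values that satisfy given Boolean combinations of linear inequalities. Continuous local search approaches such problems through distributions on assignments. It was developed for Boolean constraints~\cite{fouriersat,gradsat}, and Cen, Ebler and Fong~\cite{cef} carried it over to LRA. Their solver \textsc{FourierSMT} rounds the Boolean variables at random, adds Gaussian noise of width $\sigma$ to the real variables, and minimizes an estimate of the constraints' failure probabilities.

The soundness and optimality theorems in~\cite{cef} concern $\sigma=0$, while the search takes place at $\sigma>0$. It is therefore important to know what a good point of the smoothed problem says about the formula. If the failure probabilities sum to less than one, the union bound gives a solution. Karalias et al.~\cite{karalias} study this reading of the objective in the Boolean case. With $M$ constraints it requires an average failure probability below $1/M$, so it weakens as the instance grows.

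For sparse instances the remedy is the Lov\'asz local lemma~\cite{el}, made algorithmic by Moser and Tardos~\cite{moser,mt}. It replaces $M$ by the degree of a dependency graph. However, one linear atom may involve every real variable, and generic dense atoms are all correlated. The dependency graph can then be complete, whatever coordinates are used. The versions for resampling oracles~\cite{hv} and for subspaces~\cite{aks} still use a graph. Achlioptas, Iliopoulos and Sinclair~\cite{ais} remove the graph, but their condition charges for the violations that a single step creates. With dense atoms, one step moves every constraint and can create many violations.

Other results allow dense linear forms but restrict the constraints or the instance. Discrepancy methods treat convex constraints~\cite{lm,rothvoss}. Bang's lemma avoids one slab per form~\cite{bang}. Perceptron algorithms such as~\cite{kr} assume that the forms are random. The Brascamp--Lieb inequality~\cite{bl} handles arbitrary events on overlapping subspaces, but it bounds the probability of their intersection from above.

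In this work we prove a local lemma for dense, worst-case, non-convex constraints. The role of the degree is played by the top eigenvalue $D$ of the Gram matrix of the atoms. For arbitrary LRA constraints with $k$ inputs, a failure probability that is inverse polynomial in $k$, $D$ and $\log M$ guarantees a solution (Theorem~\ref{thm:general}). If the normals within each constraint are well conditioned, the dependence on $D$ is linear, which is best possible (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:limits}). We are not aware of an earlier local lemma under a hypothesis of this kind.

The algorithm resamples the subspace read by one constraint at a time. It follows Moser's scheme, with a schedule of thresholds that keeps small movements from triggering new work. The main step of the analysis shows that the constraints which move far have a short description, although no graph says which they are.

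\section*{Results}

\subsection*{Formulas and Sampling}

Let $F$ be a conjunction of constraints $c\in[M]$ on $n$ Boolean variables $x$ and $m$ real variables $y$. Each constraint is an arbitrary Boolean function of at least one and at most $k$ \emph{inputs}. An input is a Boolean variable or an atom, that is, a strict or weak linear inequality with nonzero normal. An equality is written as two inequalities. Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the spectral norm, and
\[
L=\lceil\log_2(16M)\rceil .
\]

As in~\cite{cef}, a \emph{sampling point} $(a,b,\sigma)\in(-1,1)^n\times\R^m\times(0,\infty)$ defines a random assignment. Each $x_j$ is true with probability $(1-a_j)/2$, and $y\sim\mathcal N(b,\sigma^2I)$, all independently. Let $p_c$ be the probability that constraint $c$ fails.

We express this assignment through one standard Gaussian vector $z\in\R^d$, where $d=n+m$. Each Boolean variable is a threshold of its own coordinate of $z$, and $(y-b)/\sigma$ forms the other coordinates. Use a separate index $i$ for each input of each constraint, and write $i\in c$ for the inputs of $c$. Input $i$ then compares an affine form
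\[
\ell_i(z)=\ip{q_i}{z}-q_{i,0},\qquad |q_i|=1,
\]
with zero. Let $A_c$ be the matrix with rows $q_i$, $i\in c$, and put
\begin{equation}\label{eq:D}
D=\Big\|\sum_c A_c^\top A_c\Big\|,\qquad
\kappa=\Big\|\sum_c p_c\,A_c^\top A_c\Big\|.
\end{equation}
Then $D\ge1$ and $\max_cp_c\le\kappa\le D\max_cp_c$. The number $D$ does not depend on the sampling point. For a purely Boolean formula it is the largest number of constraints containing one variable. If the normals can be split into $r$ orthonormal systems, then $D\le r$, however dense they are.

The probabilities $p_c$ are the true ones. The product formula in Supplementary Note~2 of~\cite{cef} treats the atoms of a constraint as independent. It is exact when their normals are pairwise orthogonal, but not in general. For example, at $b=0$ it gives the unsatisfiable constraint $(y>0)\wedge(y<0)$ a satisfaction probability of $1/4$.

\subsection*{Soundness at Positive Sampling Width}

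The first result applies to all LRA constraints. The model of computation is given in Methods.

\begin{theorem}[Arbitrary constraints]\label{thm:general}
There is an absolute constant $C$ with the following property. If at some sampling point
\[
\max_c p_c\le (kDL)^{-C},
\]
then $F$ is satisfiable. Given this point, a randomized algorithm finds a solution with probability at least $1/2$, using polynomially many real operations and constraint evaluations.
\end{theorem}

The proof is in Supplementary Note~\ref{note:general}. The second result reaches the correct order in $D$. It restricts the angles inside each constraint, but places no further condition on the angles between different constraints.

\begin{theorem}[Well-conditioned constraints]\label{thm:sharp}
Suppose that $A_cA_c^\top\succeq\lambda I$ for every $c$, where $\lambda>0$. If at some sampling point
\[
\kappa\le\frac{\lambda}{2^{36}k^4L^8},
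\]
then $F$ is satisfiable. Given this point and a decision diagram for each constraint, a randomized polynomial-time algorithm finds a solution with probability at least $1/2$, using at most $64M$ resampling steps.
\end{theorem}

The proof is in Supplementary Note~\ref{note:sharp}. Up to a factor $k$, the union bound is a condition on the trace of $\sum_cp_cA_c^\top A_c$. Theorem~\ref{thm:sharp} needs only its largest eigenvalue. At $b=0$ it gives the following rotation-invariant form of the usual application to $k$-SAT.

\begin{corollary}\label{cor:clauses}
Let each of $M$ clauses be a disjunction of $k$ homogeneous linear inequalities with pairwise orthogonal normals. If $D\le 2^{k-36}/(k^4L^8)$, then the conjunction of the clauses is satisfiable.
\end{corollary}

Indeed, here $p_c=2^{-k}$ and $\lambda=1$. For example, take any $r$ orthonormal bases of $\R^m$, with $k$ dividing $m$, and cut each basis into clauses of width $k$. The corollary applies up to $r=2^k/\mathrm{poly}(k,\log m)$. For generic bases, every clause has atoms correlated with those of all clauses from the other bases.

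\subsection*{The Spectral Local Lemma}

Both theorems come from a statement that does not mention linear atoms. In this subsection $A_1,\dots,A_M$ are arbitrary matrices with $d$ columns and rank at most $k$. Let $V_c$ be the row space of $A_c$, and let $P_c$ be the orthogonal projection onto it. A \emph{margin} for $c$ is a function $\mu_c:\R^d\to\R$ with
\begin{equation}\label{eq:lip}
|\mu_c(z)-\mu_c(z')|\le|A_c(z-z')|\qquad\text{for all }z,z'.
\end{equation}
The aim is to make all margins positive. To \emph{resample} $c$ is to replace $z$ by $z-P_cz+g$, where $g$ is a fresh standard Gaussian vector in $V_c$.

Let $T=2^L$, so that $16M\le T<32M$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. Given $\delta>0$, define the thresholds
\begin{equation}\label{eq:theta}
\theta_0=\delta,\qquad \theta_t=\frac{\nu(t)+1}{2L}\,\delta\quad(1\le t<T).
\end{equation}
Algorithm~\ref{alg:main} keeps a set $U$ of \emph{pending} constraints. A constraint becomes pending when its margin falls below the current threshold. It remains pending until its margin is seen to be at least $\delta$.

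\begin{algorithm}[ht]
\caption{Subspace resampling}\label{alg:main}
\KwIn{Projections $P_c$, margins $\mu_c$, a number $\delta>0$}
Draw $z\sim\mathcal N(0,I)$ and set $U\gets\emptyset$\;
\For{$t=0,1,\dots,T-1$}{
  \While{$|P_cz|^2>12kL$ for some $c$}{
    Resample the least such $c$\tcp*[r]{large step}
  }
  $U\gets\{c\in U:\mu_c(z)<\delta\}\cup\{c\in[M]:\mu_c(z)<\theta_t\}$\;
  \lIf{$U=\emptyset$}{\Return $z$}
  Resample the least $c\in U$\tcp*[r]{ordinary step}
}
\Return \textsc{Unknown}\;
\end{algorithm}

\begin{theorem}[Spectral local lemma]\label{thm:lll}
Let the $A_c$ have rank at most $k$, and let the $\mu_c$ satisfy Eq.~\eqref{eq:lip}. Let $\delta>0$ and $\pi_c\ge\Prob[\mu_c(z)<\delta]$, where $z\sim\mathcal N(0,I)$. Suppose that
\begin{equation}\label{eq:criterion}
\max_c\pi_c\le2^{-14}
\qquad\text{and}\qquad
\Big\|\sum_c\pi_cA_c^\top A_c\Big\|\le\frac{\delta^2}{2^{30}k^2L^7}.
\end{equation}
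Then, with probability at least $1-2^{-15M}$, Algorithm~\ref{alg:main} makes at most $64M$ resampling steps and returns a point at which every $\mu_c$ is positive.
\end{theorem}

The proof is in Supplementary Notes~\ref{note:energy}--\ref{note:count}. The theorem also covers nonlinear constraints, provided they have margins that meet its hypotheses.

As in Moser's argument~\cite{moser}, the probability of a given sequence of resamplings is at most the product of the $\pi_c$ over its ordinary steps. The difficulty is to sum over sequences when any constraint may follow any other. We use three facts.

First, the large steps keep the state bounded on each $V_c$. This makes the squared displacement over a time interval at most linear in the length of the path travelled. Second, the thresholds ensure that a constraint becomes pending only after moving far during some dyadic time interval. Third, the set of constraints that move far lies in one of a small number of sets, each of small total weight $\sum\pi_c$. These sets depend on the history of the run, and they take the place of neighborhoods in a dependency graph.

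\subsection*{Limits of the Criterion}

\begin{proposition}\label{prop:limits}
For every $k$, each of the following holds for some unsatisfiable formula and some sampling point.
\begin{enumerate}
\item[(i)] $\lambda=1$, $\kappa=1$, and $p_c=1/D=2^{-k}$ for every $c$.
\item[(ii)] $M=2^k$, every $p_c=2^{-k}$, and all diagonal entries of $\sum_cA_c^\top A_c$ are at most $1$.
\item[(iii)] $M=2$, $D=2k$, and treating the atoms as independent gives each constraint failure probability $2^{-k}$.
\end{enumerate}
\end{proposition}

The proof is in Supplementary Note~\ref{note:limits}. By (i), Theorem~\ref{thm:sharp} is optimal for $\lambda=1$ up to the factor $O(k^4L^8)$. By (ii), one cannot replace $D$ in Theorem~\ref{thm:general} with a count of variable occurrences weighted by squared coefficients. By (iii), one cannot replace the true probabilities with the product formula.

\section*{Discussion}

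A smoothed point can certify satisfiability even when a typical sample violates many constraints. For fixed $k$, $D$ and $\lambda$, the bounds above allow an expected number $M/\mathrm{polylog}(M)$ of violations, where the union bound allows fewer than one. The violations must be spread over many directions, and the largest eigenvalue in Eq.~\eqref{eq:D} measures this. The same eigenvalue may be a useful objective for continuous local search.

The results have several limitations. They round a given sampling point, and we do not show that gradient descent finds such a point. The constants have not been optimized and are too large for current benchmarks. The margins in each round can be evaluated in parallel, but our bound on the number of rounds is only $O(M)$.

On Boolean formulas the classical lemma needs only $\kappa\le1/(4k)$, and its order in $k$ is tight~\cite{gst}. Our criterion is therefore weaker than the classical one on sparse instances. We do not know whether the factors of $L$ can be removed for dense atoms.

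\section*{Methods}

\subsection*{Model of Computation}

We count real operations, including comparisons, elementary functions, Gaussian quantiles and Gaussian samples, at unit cost. A constraint evaluation returns the value of a constraint on given truth values of its inputs. A decision diagram is an extended binary decision diagram as in~\cite{cef}. Its nodes test inputs, and each input is tested at most once on a path.

\subsection*{Margins from Decision Diagrams}

A vector $\omega$ of signs $\omega_i\in\{\pm1\}$, $i\in c$, is \emph{falsifying} if $c$ is false when each input takes the truth value it has where $\omega_i\ell_i>0$. For Theorem~\ref{thm:sharp} we use
\begin{equation}\label{eq:mu-sharp}
\delta^2=\frac{\lambda}{8k^2L},\qquad
\mu_c(z)=\min\Big\{\delta,\ \min_{\omega\text{ falsifying}}\ \max_{i\in c}\ \max\{0,-\omega_i\ell_i(z)\}\Big\}.
\end{equation}
An empty minimum is $+\infty$. This function satisfies Eq.~\eqref{eq:lip}, and it is zero wherever $c$ fails.

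To compute it, give the edge that assigns sign $\omega_i$ to input $i$ the cost $\max\{0,-\omega_i\ell_i(z)\}$. The inner minimum is the least possible value of the largest cost on a path to the false terminal. One pass through the diagram finds it.

\subsection*{Margins for Arbitrary Constraints}

With dependent normals, a constraint may fail on a very thin region, such as a narrow slab. The $\delta$-neighborhood of a slab through the origin has measure at least of order $\delta$, whereas Eq.~\eqref{eq:criterion} needs much less than $\delta^2$. We therefore work in two stages. The first stage moves away from the thick parts of the failure regions. The second moves away from all hyperplanes $\ell_i=0$.

Let $N\le kM$ be the total number of inputs, and set
\begin{equation}\label{eq:params}
\begin{gathered}
n_0=\lceil72D\ln(48N)\rceil,\qquad \Lambda=kn_0,\qquad H=2^{30}Dk^2L^7,\\
w=\frac1{1760Hk^3\Lambda^5},\qquad s=\Lambda w,\qquad \alpha=\frac1{4\Lambda}.
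\end{gathered}
\end{equation}
Thus $w\le s\le1$. For $i,j\in c$, possibly equal, let $E_{ij}=\mathrm{span}(q_i,q_j)$. A triple $(i,j,l)$ of inputs of $c$ is \emph{transversal} if
\[
\mathrm{dist}(q_j,E_{ii})\ge\alpha\quad\text{and}\quad\mathrm{dist}(q_l,E_{ij})\ge\alpha .
\]
Fix orthonormal coordinates in each $E_{ij}$. Let $\Gamma_{ij}$ be the set of points of $E_{ij}$ with norm at most $s$ whose coordinates are multiples of $w/8$. Rounding toward zero shows that every point of $E_{ij}$ with norm at most $s$ is within $w/4$ of $\Gamma_{ij}$. The union $\Gamma_c=\bigcup_{i,j\in c}\Gamma_{ij}$ has at most $(17k\Lambda)^2$ points.

Define the \emph{depth} $h_c(z)$ to be $\min_{i\in c}|\ell_i(z)|$ if $c$ fails at $z$, and $0$ otherwise. The first stage runs Algorithm~\ref{alg:main} with $\delta=w/2$ and
\begin{equation}\label{eq:mu-general}
\mu_c(z)=\min\Big\{\frac w2-\max_{v\in\Gamma_c}h_c(z+v),\ \
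\min_{(i,j,l)\text{ transversal}}\max\{|\ell_i(z)|,|\ell_j(z)|,|\ell_l(z)|\}-2s\Big\}.
\end{equation}

\subsection*{Leaving the Hyperplanes}

The second stage is the random walk in Algorithm~\ref{alg:walk}. It makes at most $Nn_0$ steps.

\begin{algorithm}[ht]
\caption{Leaving the hyperplanes}\label{alg:walk}
\KwIn{A point $z$ and the parameters in Eq.~\eqref{eq:params}}
$u\gets0$\;
\While{$|\ell_i(z+wu)|<w$ for some input $i$}{
  Choose the least such $i$\;
  $u\gets u\pm2q_i$, with a fresh fair sign\;
  \lIf{$i$ has been chosen $n_0$ times}{\Return \textsc{Unknown}}
}
\Return $z+wu$\;
\end{algorithm}

\clearpage

\suppnote{Energy and Displacement}\label{note:energy}

This note bounds how far Algorithm~\ref{alg:main} moves the state. In Notes~\ref{note:energy}--\ref{note:count} we assume the hypotheses of Theorem~\ref{thm:lll} and write
\begin{equation}\label{eq:rho}
K=\Big\|\sum_c\pi_cA_c^\top A_c\Big\|,\qquad \rho^2=68kL^2,\qquad \varepsilon=\frac{\delta}{4L}.
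\end{equation}
By Eq.~\eqref{eq:lip}, $\mu_c(z)=\mu_c(P_cz)$. The component of $z$ orthogonal to all $V_c$ plays no role, so we may assume $d\le kM$.

Number all resampling steps, large and ordinary, by $\tau=1,2,\dots$. If step $\tau$ resamples $c(\tau)$, it removes $r_\tau=P_{c(\tau)}z$ and adds $g_\tau$. We take independent standard Gaussian vectors $\xi_\tau\in\R^k$. The vector $g_\tau$ is formed from the first $\dim V_{c(\tau)}$ coordinates of $\xi_\tau$ and a fixed orthonormal basis of $V_{c(\tau)}$. Let $z_{\rm in}$ be the initial sample.

\begin{lemma}[Fixed sequences]\label{lem:fixed}
If the sequence $c(1),c(2),\dots$ is fixed in advance, then the $r_\tau$ are independent, and $r_\tau$ is standard Gaussian in $V_{c(\tau)}$.
\end{lemma}

\begin{proof}
Suppose that before step $\tau$ the state $z$ is standard Gaussian and independent of $r_1,\dots,r_{\tau-1}$. Then $r_\tau$, $z-r_\tau$ and $g_\tau$ are independent of each other and of the earlier removed vectors. The new state $(z-r_\tau)+g_\tau$ is therefore standard Gaussian and independent of $r_1,\dots,r_\tau$. The claim follows by induction.
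\end{proof}

Let $\mathcal E$ be the event that $|z_{\rm in}|^2+\sum_{\tau\le2T}|\xi_\tau|^2\le12kT$.

\begin{lemma}[Energy]\label{lem:energy}
We have $\Prob[\mathcal E]\ge1-e^{-T}$. On $\mathcal E$, the algorithm makes fewer than $T/L$ large steps and fewer than $2T$ steps in all. Moreover, on $\mathcal E$ both $\sum_\tau|r_\tau|^2$ and $\sum_\tau|g_\tau|^2$ are at most $12kT$.
\end{lemma}

\begin{proof}
The sum defining $\mathcal E$ has at most $3kT$ independent squared standard Gaussian terms. For each such term $X$ we have $\E e^{X/4}=\sqrt2$. By Markov's inequality, $\mathcal E$ fails with probability at most $2^{3kT/2}e^{-3kT}\le e^{-T}$.

Step $\tau$ changes $|z|^2$ by exactly $|g_\tau|^2-|r_\tau|^2$. Since $|z|^2\ge0$, on $\mathcal E$ the sum of $|r_\tau|^2$ over the steps $\tau\le2T$ is at most $12kT$. A large step has $|r_\tau|^2>12kL$, so fewer than $T/L$ of these steps are large. At most $T$ steps are ordinary. Hence the algorithm stops before step $2T$.
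\end{proof}

Call a run \emph{bad} if $\mathcal E$ holds and the output is \textsc{Unknown}. In a bad run, for $0\le t<T$, let $z_t$ be the state after the large steps of round $t$. Let $U_t$ be the pending set computed from it, and let $c_t=\min U_t$.

A \emph{dyadic interval} is an interval $J=(j2^l,(j+1)2^l]$ contained in $(0,T-1]$, with integers $j,l\ge0$. There are $L$ possible lengths and fewer than $2T$ such intervals. The steps of $J=(u,t]$ are those made between $z_u$ and $z_t$. Put $\Delta_J=z_t-z_u$, and let $W_J$ be the sum of the spaces $V_{c(\tau)}$ over the steps of $J$. Then $\Delta_J\in W_J$.

\begin{lemma}[Displacement]\label{lem:disp}
In a bad run, the sums over all dyadic intervals satisfy
\[
\sum_J\dim W_J\le2kLT,\qquad \sum_J|\Delta_J|^2\le\rho^2T .
\]
\end{lemma}

\begin{proof}
Each step belongs to at most $L$ dyadic intervals, which gives the first bound.

Let $B=\sqrt{12kL}$. We have $|P_cz_t|\le B$ for all $c$ and $t$, so $|P_c\Delta_J|\le2B$. Since $g_\tau-r_\tau\in V_{c(\tau)}$,
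\[
|\Delta_J|^2=\sum_{\tau\text{ a step of }J}\ip{P_{c(\tau)}\Delta_J}{g_\tau-r_\tau}
\le2B\sum_{\tau\text{ a step of }J}\big(|g_\tau|+|r_\tau|\big).
\]
By Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality, each of $\sum_\tau|g_\tau|$ and $\sum_\tau|r_\tau|$ is at most $\sqrt{24k}\,T$. Therefore
\[
\sum_J|\Delta_J|^2\le4BL\sqrt{24k}\,T=4\sqrt{288}\,kL^{3/2}T\le\rho^2T.\qedhere
\]
\end{proof}

\suppnote{Predicting the Pending Constraints}\label{note:predict}

This note constructs the sets that replace graph neighborhoods. For $1\le t<T$, let $I_t=(t-2^{\nu(t)},t]$. These are distinct dyadic intervals. The first lemma uses the dyadic decomposition familiar from the Rademacher--Menshov inequality.

\begin{lemma}[Becoming pending]\label{lem:enter}
If $t\ge1$ and $c\in U_t\setminus U_{t-1}$, then $|A_c\Delta_J|>2\varepsilon$ for some dyadic interval $J\subseteq I_t$.
\end{lemma}

\begin{proof}
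We have $\mu_c(z_t)<\theta_t\le\delta/2$. Put $t'=t-2^{\nu(t)}$. Either $t'=0$ or $\nu(t')>\nu(t)$, so $\theta_{t'}\ge\theta_t+2\varepsilon$.

If $c\notin U_{t'}$, then $\mu_c(z_{t'})\ge\theta_{t'}$. By Eq.~\eqref{eq:lip}, we can take $J=I_t$.

Otherwise $c$ left the pending set at a time $u$ with $t'<u<t$, and $\mu_c(z_u)\ge\delta$. Hence $|A_c(z_t-z_u)|>\delta/2$. The binary expansion of $t-u$ splits $(u,t]$ into at most $L$ dyadic intervals, with the longest ending at $t$. One of them has $|A_c\Delta_J|>\delta/(2L)=2\varepsilon$.
\end{proof}

For $S\subseteq[M]$, write $\pi(S)=\sum_{c\in S}\pi_c$. In the next lemma it is essential that the size of the family does not depend on $\dim W$. The packing step is the Gaussian shift argument for the dual Sudakov inequality; see~\cite{lt}.

\begin{lemma}[Covering]\label{lem:cover}
For every subspace $W$ and integer $h\ge1$, there is a nonempty family $\mathcal F(W,h)$ of at most $2e^{h/2}$ subsets of $[M]$ with the following properties.
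\begin{enumerate}
\item[(a)] Every $S\in\mathcal F(W,h)$ satisfies $\pi(S)\le K\rho^2(16L\dim W+h)/\varepsilon^2$.
\item[(b)] If $\Delta\in W$ and $|\Delta|^2\le h\rho^2$, then some $S\in\mathcal F(W,h)$ contains $\{c:|A_c\Delta|>2\varepsilon\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be a centered Gaussian vector in $W$ with covariance $\rho^2$ times the identity of $W$. Put $v_c=\E|A_cg|^2$. Call $c$ \emph{heavy} if $v_c>\varepsilon^2/(16L)$, and \emph{light} otherwise. Since $\sum_c\pi_cv_c\le K\E|g|^2=K\rho^2\dim W$, the heavy constraints have total weight at most $16LK\rho^2\dim W/\varepsilon^2$.

If $v_c>0$, then $|A_cg|^2/v_c$ is a convex combination of squared standard Gaussians. By convexity, $\E\exp(|A_cg|^2/(4v_c))\le\sqrt2$. So every light $c$ satisfies $\Prob[|A_cg|>\varepsilon/2]\le\sqrt2e^{-L}$. Consider the symmetric set
\[
Q=\{v\in W:|A_cv|\le\varepsilon/2\text{ for all light }c\}.
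\]
It has $\Prob[g\in Q]\ge1-\sqrt2Me^{-L}\ge1/2$. For $v\in W$ with $|v|^2\le h\rho^2$, symmetry gives
\[
\Prob[g\in v+Q]=e^{-|v|^2/(2\rho^2)}\,\E\Big[\mathbf 1_Q(g)\cosh\frac{\ip vg}{\rho^2}\Big]\ge\tfrac12e^{-h/2}.
\]

Call $v$ and $v'$ \emph{separated} if $|A_c(v-v')|>\varepsilon$ for some light $c$. In that case $v+Q$ and $v'+Q$ are disjoint. A pairwise separated subset of the ball $\{v\in W:|v|^2\le h\rho^2\}$ thus has at most $2e^{h/2}$ points. Choose a maximal such subset $Z$. Let $\mathcal F(W,h)$ consist of the sets
\[
S_v=\{c:c\text{ is heavy}\}\cup\{c:|A_cv|>\varepsilon\},\qquad v\in Z.
\]
The second part of $S_v$ has weight at most $K|v|^2/\varepsilon^2$, which proves (a).

For (b), maximality gives $v\in Z$ with $|A_c(\Delta-v)|\le\varepsilon$ for every light $c$. A light $c$ with $|A_c\Delta|>2\varepsilon$ then has $|A_cv|>\varepsilon$. So $S_v$ is as required.
\end{proof}

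\suppnote{Counting the Runs}\label{note:count}

This note proves Theorem~\ref{thm:lll}. We compare the possible runs with the outputs of an auxiliary random process. This is the role played by the branching process in~\cite{mt}.

\begin{proof}[Proof of Theorem~\ref{thm:lll}]
The \emph{record} of a run is the ordered list of resampled constraints, each marked large or ordinary. Let $\mathcal R$ be the finite set of records of bad runs. For $R\in\mathcal R$ with ordinary steps $c_0,\dots,c_{T-1}$, put $\Pi(R)=\prod_t\pi_{c_t}$.

If a run has record $R$, it agrees with the process that follows $R$ non-adaptively from the same $z_{\rm in}$ and $\xi_\tau$. Every pending constraint has margin below $\delta$, so each ordinary step $\tau$ has $\mu_{c(\tau)}(r_\tau)<\delta$. By Lemma~\ref{lem:fixed}, the record is $R$ with probability at most $\Pi(R)$. We will show that
\begin{equation}\label{eq:sum}
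\sum_{R\in\mathcal R}\Pi(R)\le2^{-T}.
\end{equation}

\smallskip\noindent\textbf{The auxiliary process.}
Fix the families of Lemma~\ref{lem:cover}. Let $\beta=2^{13}$, so that $\beta\pi_c\le1/2$. The process first makes two uniform choices.
\begin{enumerate}
\item It chooses an ordered list of at most $T/L$ pairs $(t,c)$, meant to give the large steps and their rounds. Padding with a blank symbol shows that there are at most $(TM+1)^{T/L}\le2^{2T}$ lists.
\item It chooses positive integers $h_J$, one per dyadic interval, with sum at most $3T$. Their partial sums form a subset of $[3T]$, so there are at most $2^{3T}$ choices.
\end{enumerate}
It then gives each constraint a counter, initially zero, and does the following for $t=0,\dots,T-1$.
\begin{enumerate}
\setcounter{enumi}{2}
\item It outputs the listed large steps of round $t$.
\item For each dyadic interval $J$ ending at $t$, it computes $W_J$ from its output so far. It chooses $S_J$ uniformly from $\mathcal F(W_J,h_J)$.
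\item It sets $C_t=[M]$ if $t=0$, and $C_t=\bigcup_{J\subseteq I_t}S_J$ otherwise. Independently for each $c\in C_t$, it adds an integer $j\ge0$ to the counter of $c$, chosen with probability $(1-\beta\pi_c)(\beta\pi_c)^j$.
\item It outputs, as an ordinary step, the least constraint with a positive counter, and lowers that counter by one. If there is none, it aborts.
\end{enumerate}

\smallskip\noindent\textbf{Choices that reproduce a record.}
Fix $R\in\mathcal R$ and a bad run with this record. In item 1, take its large steps, as Lemma~\ref{lem:energy} allows. In item 2, take $h_J=\lfloor|\Delta_J|^2/\rho^2\rfloor+1$. These numbers sum to at most $3T$ by Lemma~\ref{lem:disp}. In item 4, take a set $S_J$ containing $\{c:|A_c\Delta_J|>2\varepsilon\}$, as Lemma~\ref{lem:cover} allows.

A \emph{stay} of $c$ is a maximal interval of rounds $t$ in which $c\in U_t$. If a stay of $c$ begins at $t$, then $c\in C_t$, by Lemma~\ref{lem:enter} or because $t=0$. In item 5, take $j$ to be the number of ordinary steps applied to $c$ during this stay. For every other pair $(t,c)$, take $j=0$.

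We check by induction on $t$ that the process outputs $R$. After item 5 in round $t$, the counter of $c$ is zero if $c\notin U_t$. Otherwise it equals the number of ordinary steps still to be applied to $c$ in its current stay. Thus the constraints with positive counters form a subset of $U_t$ that contains $c_t=\min U_t$. Item 6 therefore outputs $c_t$.

\smallskip\noindent\textbf{The probability of these choices.}
Items 1 and 2 contribute at least $2^{-5T}$. Item 4 contributes at least
\[
\prod_J\big(2e^{h_J/2}\big)^{-1}\ge2^{-2T}e^{-3T/2}\ge2^{-5T}.
\]
For item 5, note that each $J$ lies in at most $L$ of the intervals $I_t$. Lemmas~\ref{lem:disp} and~\ref{lem:cover}, with Eqs.~\eqref{eq:criterion} and~\eqref{eq:rho}, give
\begin{align*}
\sum_t\pi(C_t)&\le\frac{M}{2\beta}+L\,\frac{K\rho^2}{\varepsilon^2}\big(32kL^2T+3T\big)\\
&\le\frac{T}{32\beta}+68\cdot16\cdot35\,\frac{Kk^2L^7}{\delta^2}\,T
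\le\frac T\beta .
\end{align*}
We have $1-x\ge2^{-2x}$ for $0\le x\le1/2$. Also, each ordinary step belongs to exactly one stay. So item 5 contributes
\[
\beta^T\,\Pi(R)\prod_t\prod_{c\in C_t}(1-\beta\pi_c)\ge2^{13T}\,2^{-2T}\,\Pi(R).
\]
The process thus outputs $R$ with probability at least $2^T\Pi(R)$. Its output probabilities sum to at most one, which proves Eq.~\eqref{eq:sum}.

Except with probability $e^{-T}+2^{-T}\le2^{-15M}$, the event $\mathcal E$ holds and the run is not bad. The algorithm then returns in some round $t$, after fewer than $2T<64M$ steps. All margins at the returned point are at least $\theta_t>0$.
\end{proof}

\suppnote{Well-Conditioned Constraints}\label{note:sharp}

This note proves Theorem~\ref{thm:sharp}. The key fact is that a small enlargement of the failure region multiplies its probability by at most a constant, apart from a negligible tail.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
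The algorithm first tests one sample. If that fails, it runs Algorithm~\ref{alg:main} with Eq.~\eqref{eq:mu-sharp}, for at most $64M$ steps. If $\sum_cp_c\le1/2$, the sample succeeds with probability at least $1/2$. We may therefore assume that $\kappa\ge\max_cp_c\ge1/(2M)$.

Fix $c$ and work in $V_c$, with standard Gaussian measure $\gamma$ and density $\varphi$. Let $r=\sqrt{8kL}$. The exponential moment bound used in Lemma~\ref{lem:energy} gives
\[
\gamma\{|z|>r\}\le\big(\sqrt2\,e^{-2L}\big)^k\le(4M^2)^{-k}\le\frac1{2kM^2}.
\]
For a falsifying $\omega$, let
\[
O_\omega=\{z:\omega_i\ell_i(z)>0\text{ for all }i\in c\},\qquad
v_\omega=\delta A_c^\top(A_cA_c^\top)^{-1}\omega .
\]
The sets $O_\omega$ are disjoint, and their total measure is $p_c$. Also, $A_cv_\omega=\delta\omega$ and $|v_\omega|^2\le\delta^2k/\lambda=1/r^2$.

If $\mu_c(z)<\delta$, then some falsifying $\omega$ has $\omega_i\ell_i(z)>-\delta$ for all $i\in c$. Hence $z+v_\omega\in O_\omega$. For $|z|\le r$ we have
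\[
\frac{\varphi(z)}{\varphi(z+v_\omega)}=\exp\Big(\ip z{v_\omega}+\frac{|v_\omega|^2}2\Big)\le e^{3/2}<5 .
\]
Integrating and summing over $\omega$ gives
\[
\Prob[\mu_c(z)<\delta]\le\pi_c:=5p_c+\frac1{2kM^2}.
\]
Since $D\le kM$,
\[
\Big\|\sum_c\pi_cA_c^\top A_c\Big\|\le5\kappa+\frac1{2M}\le6\kappa\le\frac{\lambda}{2^{33}k^4L^8}=\frac{\delta^2}{2^{30}k^2L^7}.
\]
The rows of $A_c$ are unit vectors, so $\lambda\le1$, and $\pi_c\le6\kappa\le2^{-14}$. Theorem~\ref{thm:lll} now gives a point with all margins positive. This point satisfies $F$.
\end{proof}

\suppnote{Arbitrary Constraints}\label{note:general}

This note proves Theorem~\ref{thm:general}. We use the parameters in Eq.~\eqref{eq:params} and the margins in Eq.~\eqref{eq:mu-general}.

\begin{lemma}[First stage]\label{lem:first}
The margins satisfy Eq.~\eqref{eq:lip}. If
\begin{equation}\label{eq:pcond}
\sqrt{p_c}\le\frac{w^2}{4624Hk^2\Lambda^2},
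\end{equation}
then $\Prob[\mu_c(z)<w/2]\le w^2/(4H)$.
\end{lemma}

\begin{proof}
We first claim that
\[
|h_c(z)-h_c(z')|\le\max_{i\in c}|\ell_i(z)-\ell_i(z')|.
\]
If every $\ell_i$ has the same nonzero sign at $z$ and $z'$, then $c$ has the same truth value at both points, and the claim is clear. Otherwise $\ell_i(z)\ell_i(z')\le0$ for some $i$, and both depths lie in $[0,|\ell_i(z)-\ell_i(z')|]$. This proves the claim. Translates, maxima and minima preserve the bound, so Eq.~\eqref{eq:lip} follows.

Suppose $\mu_c(z)<w/2$. Then either $c$ fails at $z+v$ for some $v\in\Gamma_c$, or all three forms of some transversal triple have absolute value below $3s$ at $z$.

The density of $z+v$ relative to that of $z$ has second moment $e^{|v|^2}$, and $|v|\le s\le1$. By the Cauchy--Schwarz inequality, $c$ fails at $z+v$ with probability at most $2\sqrt{p_c}$.

For a transversal triple, the successive conditional standard deviations of the three forms are at least $1$, $\alpha$ and $\alpha$. All three lie in $(-3s,3s)$ with probability at most
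\[
\frac{(6s)^3}{(2\pi)^{3/2}\alpha^2}\le220\Lambda^5w^3.
\]
Summing over $\Gamma_c$ and over at most $k^3$ triples gives
\[
\Prob[\mu_c(z)<w/2]\le578k^2\Lambda^2\sqrt{p_c}+220k^3\Lambda^5w^3\le\frac{w^2}{8H}+\frac{w^2}{8H}.\qedhere
\]
\end{proof}

The next lemma is related to Bang's plank lemma~\cite{bang}, but it also bounds the movement in every $V_c$. Its proof uses a discrete form of Tanaka's formula.

\begin{lemma}[Second stage]\label{lem:second}
For every $z$, with probability at least $7/8$, Algorithm~\ref{alg:walk} returns a point $z'$ such that
\begin{equation}\label{eq:second}
|\ell_i(z')|\ge w\ \text{ for all }i,\qquad |P_c(z'-z)|\le s\ \text{ for all }c.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $v$, let $X_v=\ip vu$. Each increment of $X_v$ is a fair sign times a quantity determined by the past. No input is chosen more than $n_0$ times. So on every run the squared increments sum to at most
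\[
4n_0\sum_i\ip v{q_i}^2\le4Dn_0 .
\]
For any process $X$ with these two properties, $\exp(\eta X-\frac{\eta^2}2\sum(\text{increments})^2)$ is a supermartingale for every real $\eta$. Its final value therefore satisfies
\begin{equation}\label{eq:azuma}
\Prob[|X|>n_0/3]\le2\exp\Big(-\frac{n_0}{72D}\Big)\le\frac1{24N}.
\end{equation}

Fix $i$ and let $\zeta=\ell_i(z)/w+X_{q_i}$. When $\zeta$ changes by $\pm f$, its absolute value changes by
\[
\Big(\frac{|\zeta+f|+|\zeta-f|}2-|\zeta|\Big)\pm\frac{|\zeta+f|-|\zeta-f|}2 .
\]
The first term is nonnegative. It is at least $1$ when $i$ is the chosen input, because then $|\zeta|<1$ and $f=2$. The second term has absolute value at most $|f|$. Hence the sum $Y_i$ of the second terms also satisfies Eq.~\eqref{eq:azuma}. Summing over the steps shows that $i$ is chosen at most $|X_{q_i}|+|Y_i|$ times, where the final values are meant.

Apply Eq.~\eqref{eq:azuma} to all $X_{q_i}$, to all $Y_i$, and to $X_v$ for $v$ in a fixed orthonormal basis of each $V_c$. There are at most $3N$ processes. With probability at least $7/8$, all their final values have absolute value at most $n_0/3$. Then each input is chosen at most $2n_0/3$ times, so the algorithm leaves its loop normally. Moreover, $|P_cu|\le\sqrt k\,n_0/3\le\Lambda$ for every $c$. This gives Eq.~\eqref{eq:second}.
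\end{proof}

\begin{lemma}[Combining the stages]\label{lem:combine}
If $\mu_c(z)>0$ and $z'$ satisfies Eq.~\eqref{eq:second}, then $c$ holds at $z'$.
\end{lemma}

\begin{proof}
Call an input $l\in c$ \emph{near} if $|\ell_l(z)|\le2s$. Since $\mu_c(z)>0$, no transversal triple consists of near inputs.

We choose $i,j\in c$ such that $\mathrm{dist}(q_l,E_{ij})<\alpha$ for every near $l$. If no input is near, any pair will do. Otherwise take a near $i$. If some near $j$ has $\mathrm{dist}(q_j,E_{ii})\ge\alpha$, take that $j$; the absence of near transversal triples gives the property. If there is no such $j$, take $j=i$.

Let $f=P_c(z'-z)$, so that $|f|\le s$. Choose $v\in\Gamma_{ij}$ within $w/4$ of the orthogonal projection of $f$ onto $E_{ij}$. For a near $l$,
\[
|\ell_l(z+v)-\ell_l(z')|=|\ip{q_l}{v-f}|\le\frac w4+\alpha s=\frac w2,
\]
while $|\ell_l(z')|\ge w$. For any other $l\in c$, both $\ell_l(z+v)$ and $\ell_l(z')$ are within $s$ of $\ell_l(z)$, and $|\ell_l(z)|>2s$. In both cases $\ell_l(z+v)$ has the sign of $\ell_l(z')$ and absolute value at least $w/2$.

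If $c$ failed at $z'$, it would therefore fail at $z+v$ with $h_c(z+v)\ge w/2$. This contradicts $\mu_c(z)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $kDL\ge4$ and $N\le k2^L$. So $\Lambda$, $H$ and $1/w$ are bounded by fixed powers of $kDL$. For a large enough absolute constant $C$, the hypothesis implies Eq.~\eqref{eq:pcond} for every $c$.

By Lemma~\ref{lem:first}, we may take $\delta=w/2$ and $\pi_c=\delta^2/H$ in Theorem~\ref{thm:lll}. Then $\pi_c\le2^{-14}$ and
\[
\Big\|\sum_c\pi_cA_c^\top A_c\Big\|=\frac{D\delta^2}{H}=\frac{\delta^2}{2^{30}k^2L^7}.
\]
Run Algorithm~\ref{alg:main} for at most $64M$ steps, and then run Algorithm~\ref{alg:walk} on its output. Both stages succeed with probability at least $7/8-2^{-15}>1/2$. By Lemma~\ref{lem:combine}, the final point then satisfies every constraint.

Since $D\le kM$, the numbers $n_0$ and $\Lambda$ are polynomial in $k$ and $M$. Evaluating one margin takes at most $(17k\Lambda)^2$ constraint evaluations and polynomially many real operations. The second stage takes at most $Nn_0$ steps. The total cost is therefore polynomial.
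\end{proof}

\suppnote{Unsatisfiable Examples}\label{note:limits}

This note gives the examples that limit the criterion. All of them use $b=0$.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Take $k2^k$ real variables, split into $k$ blocks of size $2^k$. Let $q_1,\dots,q_k$ be the normalized indicator vectors of the blocks. Form all $2^k$ clauses of width $k$ on the atoms $\ip{q_j}y>0$. Every assignment violates one clause. The normals are orthonormal, so $\lambda=1$ and $p_c=2^{-k}$. Moreover,
\[
\sum_cA_c^\top A_c=2^k\sum_{j=1}^kq_jq_j^\top .
\]
This matrix has norm $2^k$ and all diagonal entries equal to $1$. This proves (i) and (ii).

For (iii), take one real variable and the two constraints $\bigvee_{j=1}^k(jy>0)$ and $\bigvee_{j=1}^k(jy<0)$. They contradict each other, and $D=2k$. Each atom holds with probability $1/2$. Treating the atoms as independent gives each constraint failure probability $2^{-k}$, although the true value is $1/2$.
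\end{proof}

\end{document}
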